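# The volumetric modulus of the cone of convex sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed $k\ge 1$, we find an asymptotic equivalent, as $n\to\infty$, for the volumetric modulus of the cone of vectors in $\mathbb R^n$ with nonnegative $k$-th differences. For convex sequences it is $c\,b^n n^{-2n-2}(\log n)^{2/3}$, where $b$ and $c$ are determined by a variational problem and $30<b<30.7$. We also describe the shape of a Gaussian vector conditioned to lie in the cone.

## 1 Introduction

A shape constraint on a finite sequence is often expressed by membership in a closed convex cone $K\subset\mathbb R^n$. Following Gourion and Seeger [10], we measure how restrictive the constraint is by the *volumetric modulus*
$$\varrho(K)=\frac{\mathrm{vol}_n(K\cap \mathbb B_n)}{\frac12\mathrm{vol}_n(\mathbb B_n)}=2P[X\in K].$$
Here $\mathbb B_n$ is the unit ball and $X$ is a standard Gaussian vector.

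**Definition 1.1.** Let $n>k$. The cone of *$k$-convex sequences* is
$$V_{n,k}=\{x\in\mathbb R^n:\Delta^kx\ge0\},\qquad (\Delta^kx)_i=\sum_{r=0}^k(-1)^{k-r}\binom kr x_{i+r}\quad(1\le i\le n-k).$$

The orthant $V_{n,0}$ has modulus $2^{1-n}$, and the monotonic cone $V_{n,1}$ has modulus $2/n!$. Both values follow from symmetry. The cone $V_{n,2}$ of convex sequences appears in [10, Example 6.5], where it is reduced to a simplicial cone but not measured. What takes the place of $2/n!$ for this cone? We prove that, for fixed $k\ge1$ and $n\to\infty$,
$$\varrho(V_{n,k})\sim c_k\,b_k^{\,n}\;n^{-kn-k^2/2}\,(\log n)^{k(k-1)/(2k-1)}.\tag{1}$$
The positive constants $b_k,c_k$ are given in Theorem 6.1. The logarithmic factor, which is invisible when $k=1$, rules out a product formula in factorials for every $k\ge2$.

Solid angles of polyhedral cones can be computed by power series [14, 9], and explicit formulas exist for special families such as orthocentric cones [12]. The closest results to (1) that we know come from persistence theory, since $\Delta^kX$ is a stationary Gaussian sequence whose spectral density vanishes to order $2k$ at the origin. The lower bound of Krishna and Krishnapur [13] and the two-sided bounds of Feldheim, Feldheim and Nitzan [8, Corollaries 1 and 3] place $-\log\varrho(V_{n,k})$ between two constant multiples of $n\log n$. Formula (1) determines this quantity up to $o(1)$. A related but different problem, that of uniform random points in convex position, is studied in [1, 11].

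Throughout, $k\ge 1$ is fixed, $n$ is large, and implied constants may depend on $k$ but not on $n$. We put
$$m=n-k,\qquad a=\frac1{k!\,(k-1)!},\qquad \omega=\frac k{2k-1},\qquad \ell(x)=1+\log\frac1x .$$

## 2 Preliminaries

Let $H^k_0$ be the space of functions in $H^k(0,1)$ whose derivatives of order less than $k$ vanish at $0$ and $1$. For $x,y\in(0,1)$ set
$$g(x,y)=\frac1{(k-1)!^2}\int_{xy}^{\min(x,y)}(x-s)^{k-1}(y-s)^{k-1}ds .$$
The substitution $s=xy/t$ gives $g(x,y)=(xy)^k\kappa(x,y)$, where
$$\kappa(x,y)=\frac1{(k-1)!^2}\int_{\max(x,y)}^1\frac{(t-x)^{k-1}(t-y)^{k-1}}{t^{2k}}\,dt.\tag{2}$$
This is the Green kernel studied by Böttcher and Widom [4, 5].

**Lemma 2.1.** *One has*
$$\frac1k\le (k-1)!^2\,\frac{(x+y-2xy)\,g(x,y)}{[x(1-x)y(1-y)]^k}\le\frac1{k-1/2},\tag{3}$$
*with equality on the right if $x=y$. Moreover, $g(x,\cdot)\in H_0^k$, and $\int_0^1\partial_y^kg(x,y)\,\varphi^{(k)}(y)\,dy=\varphi(x)$ for all $\varphi\in H^k_0$.*

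**Proof.** Put $\alpha=x(1-y)$, $\alpha'=y(1-x)$ and $\mu=1/\alpha+1/\alpha'$. Then
$$(k-1)!^2g(x,y)=(\alpha\alpha')^{k-1}\int_0^{\min(\alpha,\alpha')}\big[(1-r/\alpha)(1-r/\alpha')\big]^{k-1}dr.$$
The bracket lies between $1-\mu r$ and $(1-\mu r/2)^2$, and $1/\mu\le\min(\alpha,\alpha')\le2/\mu$. This gives (3) and its equality case.

Next, write $\int_{xy}^{\min}=\int_0^{\min}-\int_0^{xy}$ in the definition of $g$. It shows that $\partial_y^kg$ differs from $(x-y)_+^{k-1}/(k-1)!$ by a polynomial in $y$ of degree less than $k$. Such polynomials are orthogonal to $\varphi^{(k)}$, so Taylor's formula gives the identity. The boundary conditions follow from (3). □

The Gramian matrix $T=\Delta^k(\Delta^k)^\top$ has order $m$ and entries $T_{ij}=(-1)^{i-j}\binom{2k}{k+i-j}$. On vectors extended by zero it acts as $(-1)^k\delta^{2k}$, where $\delta$ is the central difference. Set
$$x_i=i+\tfrac{k-1}2,\qquad t_i=x_i/n,\qquad q_i=i(i+1)\cdots(i+k-1),\qquad d_i=\min(i,m+1-i).$$
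The reflection $i\mapsto m+1-i$ preserves $T$ and sends $t_i$ to $1-t_i$.

**Lemma 2.2.** *One has $\det T\sim n^{k^2}\prod_{r=0}^{k-1}r!/(k+r)!$. Furthermore,*
$$\frac{(T^{-1})_{ij}}{q_iq_j}=\frac{\kappa(t_i,t_j)}n+O\big(\max(i,j)^{-2}\big),\qquad 0\le (T^{-1})_{ij}\le C\frac{(d_id_j)^k}{\max(d_i,d_j)}.\tag{4}$$

**Proof.** We first rederive the Duduchava–Roch formula for $T^{-1}$ (cf. [4]). Let $v^l_i=q_i\binom{l-i+k-1}{k-1}$ for $1\le i\le l$, and $v_i^l=0$ otherwise. On $1-k\le i\le l+k-1$ this agrees with a polynomial of degree $2k-1$, whose value at $l+k$ is $(-1)^{k-1}q_{l+k}$. Hence $(Tv^l)_i=0$ for $i<l$, and $(Tv^l)_l=q_{l+k}$. So the $v^l$ form a triangular $T$-orthogonal basis with $\langle v^l,Tv^l\rangle=q_lq_{l+k}$.

It follows that $\det T=\prod_{l\le m}q_{l+k}/q_l$, which telescopes to give the first claim. It also follows that, for $i\le j$,
$$\frac{(T^{-1})_{ij}}{q_iq_j}=\sum_{l=j}^m\frac{\binom{l-i+k-1}{k-1}\binom{l-j+k-1}{k-1}}{q_lq_{l+k}}.$$
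For $s\in[x_l,x_l+1]$, the $l$-th term is $(k-1)!^{-2}(s-x_i)^{k-1}(s-x_j)^{k-1}s^{-2k}+O(l^{-3})$. Comparing with (2) proves the first estimate in (4).

The sum is $O(1/j)$. This proves the second estimate when $i,j$ lie in the left half, and by reflection when both lie in the right half. If $i\le(m+1)/2\le j$, the sum has $d_j$ terms of size $O(d_j^{k-1}n^{-k-1})$, which suffices. □

## 3 Exponential tilting method

We compare the slack variables of a polyhedral cone with independent exponential variables. The idea is borrowed from the maximum entropy method of Barvinok and Hartigan [2]. For tilting of Gaussian orthant integrals, see also Botev [3].

**Proposition 3.1.** *Let $B$ be any $m\times n$ matrix of rank $m$, let $K=\{x:Bx\ge0\}$ and $T=BB^\top$. Given $u\in(0,\infty)^m$, put*
$$A_{ij}=\frac{(T^{-1})_{ij}}{u_iu_j},\qquad\varepsilon_i=u_i(Tu)_i-1,\qquad\sigma=\sum_iA_{ii}^{3/2}.$$
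*Then, for $\lambda>0$,*
$$E\Big[e^{-(\lambda-1)\|X-B^\top u\|^2/2}\,\mathbf 1_{X\in K}\Big]=\frac{\lambda^{-(n-m)/2}\,e^{\langle u,Tu\rangle/2}}{(2\pi)^{m/2}\sqrt{\det T}\,\prod_i u_i}\;Z(\lambda),\tag{5}$$
*where*
$$\Big|Z(\lambda)\sqrt{\det(I+\lambda A)}-1\Big|\le\frac\lambda2\langle\varepsilon,A\varepsilon\rangle+\lambda^{3/2}\sigma\sqrt{\det(I+\lambda A)}.\tag{6}$$

**Proof.** The vector $BX$ has covariance $T$ and is independent of the projection $X_0$ of $X$ onto $\ker B$. With $S(y)=\langle y-Tu,T^{-1}(y-Tu)\rangle$, one has
$$\|X-B^\top u\|^2=\|X_0\|^2+S(BX),\qquad\langle y,T^{-1}y\rangle=S(y)+2\langle u,y\rangle-\langle u,Tu\rangle.$$
Integrate over $y\ge0$ and substitute $y_i=(1+\eta_i)/u_i$. This gives (5) with
$$Z(\lambda)=E\exp\big(-\tfrac\lambda2\langle\eta-\varepsilon,A(\eta-\varepsilon)\rangle\big),$$
where the $1+\eta_i$ are independent standard exponential variables.

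Let $\xi$ be a centered Gaussian vector with covariance $\lambda A$, and let $\psi(t)=-\mathrm it-\log(1-\mathrm it)$. By Fubini's theorem,
$$Z(\lambda)=E\exp\Big(-\mathrm i\langle\xi,\varepsilon\rangle+\sum_j\psi(\xi_j)\Big).$$
One has $\mathrm{Re}\,\psi\le0$ and $|\psi'(t)+t|\le t^2$, so $|\psi(t)+t^2/2|\le|t|^3/3$. The exponential is $1$-Lipschitz on the left half-plane. Replacing each $\psi(\xi_j)$ by $-\xi_j^2/2$ therefore changes the expectation by at most $\lambda^{3/2}\sigma$. The new expectation is
$$\det(I+\lambda A)^{-1/2}\exp\big(-\tfrac12\langle\varepsilon,\lambda A(I+\lambda A)^{-1}\varepsilon\rangle\big),$$
and (6) follows. □

## 4 Variational method

Proposition 3.1 suggests choosing $u$ with $u_i(Tu)_i\approx1$. For $B=\Delta^k$, the continuous version of this condition is the Euler equation of
$$J(\varphi)=\int_0^1\Big(\tfrac12\big(\varphi^{(k)}\big)^2-\log\varphi\Big)dx,\qquad\varphi\in H_0^k,\ \varphi\ge0.$$

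**Proposition 4.1.** *The functional $J$ has a unique minimizer $U$. It is smooth on $(0,1)$ and symmetric about $1/2$, and $U(x)\ge c\,x^k(1-x)^k$ for some $c>0$. Moreover,*
$$\|U^{(k)}\|_2=1,\qquad U(x)=\int_0^1\frac{g(x,y)}{U(y)}\,dy,\qquad(-1)^kU^{(2k)}=\frac1U.\tag{7}$$

**Proof.** The functional is finite at $x^k(1-x)^k$, and it is coercive because $\|\varphi\|_\infty\le\|\varphi^{(k)}\|_2$. A minimizing sequence has a subsequence converging weakly and uniformly, and the limit is a minimizer by Fatou's lemma. Strict convexity gives uniqueness, hence symmetry.

For $0\le\varphi\in H_0^k$, a one-sided variation and monotone convergence give $\int U^{(k)}\varphi^{(k)}\ge\int\varphi/U$. Taking $\varphi=g(x,\cdot)$ and using (3) gives the lower bound on $U$. If $|\varphi|\le CU$, variations of both signs are allowed and equality holds. Apply this to $U$, to $g(x,\cdot)$ and to test functions to obtain (7) and smoothness. □

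The logarithm in (1) comes from the behavior of $U$ at the endpoints. Write
$$U(x)=x^kw(x)=x^k(1-x)^kW(x).$$

**Lemma 4.2.** *For $0<x\le3/4$ and each fixed $j\ge1$,*
$$xWW'=-a+O(1/\ell),\qquad W^2=2a\ell+O(\log\ell),\qquad W^{(j)}=O(x^{-j}\ell^{-1/2}).\tag{8}$$

**Proof.** It suffices to prove the same estimates for $w$ as $x\to0$. By (7), $w(x)=\int_0^1\kappa(x,y)\,dy/w(y)$. Put $h=-x\,\partial_x\kappa$. From (2), for $x\le1/2$,
$$0\le h(x,y)\le \frac{Cx(1-y)^k}{\max(x,y)^2},\qquad\int_0^1h(x,y)\,dy=a(1-x)^{k-1}.$$
The last identity holds because $\int_0^1\kappa(x,y)\,dy=a\int_x^1(1-s)^{k-1}ds/s$. Since $w(y)\ge c(1-y)^k$, we get
$$0\le-xw'(x)=\int_0^1\frac{h(x,y)}{w(y)}\,dy\le C.$$
Thus $w$ is nonincreasing on $(0,1/2]$ and $w=O(\ell)$. Also $w(0+)=\infty$: otherwise the bound $\kappa\ge c/(x+y)$ on $(0,1/2]^2$ would contradict the integral equation.

Multiply the last integral by $w(x)$ and split it at $\sqrt x$. Let $M(x)=\sup_{y\le\sqrt x}|yw'(y)|$. For $y\le\sqrt x$ we have $|w(x)-w(y)|\le M(x)|\log(x/y)|$, and $\int_0^1 h\,|\log(x/y)|\,dy\le C$. Hence
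$$-xw(x)w'(x)=a+O\Big(\frac{M(x)}{w(\sqrt x)}+\sqrt x\,\ell(x)\Big).$$
As $M$ is bounded, the error tends to zero. It follows that $w^2\sim2a\ell$, and then that $M=O(\ell^{-1/2})$. The error is therefore $O(1/\ell)$, which proves the first two estimates.

With $\vartheta=x\,d/dx$, the differential equation in (7) reads
$$\prod_{r=1-k}^{k}(\vartheta+r)\,w=(-1)^k/w.$$
The product contains the factor $\vartheta$. So $\vartheta w$ solves a linear equation of order $2k-1$ with constant coefficients in the variable $\log x$. Both the solution and the right-hand side are $O(\ell^{-1/2})$. Variation of constants on unit intervals gives $\vartheta^jw=O(\ell^{-1/2})$ for $1\le j\le2k$. Differentiating the equation gives the same for larger $j$. □

Consider the positive semidefinite kernel
$$\mathcal A(x,y)=\frac{g(x,y)}{U(x)U(y)}=\frac{\kappa(x,y)}{w(x)w(y)}.$$
With $\bar x=\min(x,1-x)$, (3) and (8) give
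$$\mathcal A(x,y)\le\frac C{\max(\bar x,\bar y)\sqrt{\ell(\bar x)\ell(\bar y)}}.\tag{9}$$
The right-hand side is square integrable, since $\int_0^1dy/(y\ell(y)^2)<\infty$. So $\mathcal A$ is Hilbert–Schmidt, with eigenvalues $\mu_j\ge0$. Its trace is infinite: for $x\le 1/2$,
$$\mathcal A(x,x)=\frac1{(2k-1)(k-1)!^2\,x(1-x)W(x)^2}=\frac\omega{2x\ell}+O\Big(\frac{\log\ell}{x\ell^2}\Big).\tag{10}$$
The error term is integrable, so we may define
$$\tau=\lim_{t\to0}\Big(\int_t^{1-t}\mathcal A(x,x)\,dx-\omega\log\log\frac1t\Big),\qquad D_k(\lambda)=e^{\lambda\tau}\prod_j(1+\lambda\mu_j)e^{-\lambda\mu_j}.$$
For $\lambda>0$, the number $D_k(\lambda)$ is positive and finite.

## 5 Discretization technique

Sampling $U$ directly would not respect the discrete boundary conditions. We instead put
$$Q(x)=\prod_{r=0}^{k-1}\Big(x+r-\frac{k-1}2\Big),\qquad p(x)=\frac{Q(x)Q(n-x)}{n^k},\qquad F(x)=p(x)W(x/n),$$
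and use Proposition 3.1 with $B=\Delta^k$ and $u_i=F(x_i)$. Note that $Q(x_i)=q_i$ and $Q(-x)=(-1)^kQ(x)$. In particular, $Q(x)-x^k$ has degree at most $k-2$. With $\ell_i=\ell(d_i/n)$, we have
$$u_i=q_i\,w(t_i)\big(1+O((m+1-i)^{-2})\big),\qquad u_i\asymp d_i^k\ell_i^{1/2}.\tag{11}$$
Splitting a sum at $d_i=\sqrt n$ shows that
$$\sum_id_i^{-s}\ell_i^{-r}=O\big((\log n)^{-r}\big)\qquad(s>1,\ r>0).\tag{12}$$
Finally, let $f=(-1)^kU^{(k)}$, and let $f^n\in\mathbb R^n$ have entries $f((j-\frac12)/n)$.

**Lemma 5.1.** *As $n\to\infty$:*

(a) *$\varepsilon_i=O(d_i^{-2})$ and $\langle u,Tu\rangle=n+o(1)$.*

(b) *$\prod_iu_i\sim(2\pi)^k\,n^{kn}\,e^{n\int_0^1\log U}\,(2a\log n)^{-k/2}\prod_{r=0}^{k-1}r!^{-2}$.*

(c) *$\|(\Delta^k)^\top u-f^n\|=O((\log n)^{-1/2})$.*

**Proof.** By reflection, it is enough to estimate entries in the left half. Put $F_0(x)=n^kU(x/n)$, so that $(-1)^kF_0^{(2k)}=1/F_0$. Then
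$$F-F_0=R\,W(\cdot/n),\qquad R(x)=p(x)-n^{-k}x^k(n-x)^k .$$
On $[1,3n/4]$ one has $p^{(j)}=O(x^{k-j})$ and $R^{(j)}=O(x^{k-2-j})$ for $j\ge0$.

(a) We have $\deg p=2k$ and $\deg R\le2k-2$. Hence $W$ is differentiated at least once in every nonzero term of the Leibniz expansions of $F^{(2k+2)}$ and $(F-F_0)^{(2k)}$. By (8), both functions are $O(x^{-k-2}\ell(x/n)^{-1/2})$. For $i>2k$, Taylor's formula now gives
$$(Tu)_i=(-1)^k\delta^{2k}F(x_i)=1/F_0(x_i)+O\big(i^{-k-2}\ell_i^{-1/2}\big).$$
Since $u_i/F_0(x_i)=1+O(i^{-2})$, we obtain $\varepsilon_i=O(i^{-2})$ for these $i$.

Now fix any $i\ge1$, and put $L=W(1/n)\sim\sqrt{2a\log n}$. For fixed $j\ge1$, (8) gives
$$W(t_j)=L-\frac{a\log x_j+o(1)}L.\tag{13}$$
Both $p$ and $Q$ vanish at $x_{1-k},\dots,x_0$. Therefore $\sum_{j\ge1}T_{ij}p(x_j)=(2k)!\,n^{-k}$ and $\sum_{j\ge1}T_{ij}q_j=0$. As $p(x_j)\to q_j$, it follows that
$$1+\varepsilon_i\longrightarrow e_i:=-a\sum_{j\ge1}T_{ij}\,q_iq_j\log\frac{x_j}{x_i}.$$
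This bounds $\varepsilon_i$ for $i\le2k$. By dominated convergence it also gives $\sum_i\varepsilon_i\to2\sum_{i\ge1}(e_i-1)$, the series being convergent.

The summand in $e_i$ is antisymmetric in $(i,j)$, so only the pairs $i\le N<j$ contribute to $\sum_{i\le N}e_i$. For $N\ge k$ this sum equals $\Psi(N+k/2)$, where
$$\Psi(z)=-a\sum_{\substack{\alpha,\alpha'\in\{1/2,3/2,\dots\}\\ \alpha+\alpha'\le k}}(-1)^{\alpha+\alpha'}\binom{2k}{k+\alpha+\alpha'}Q(z-\alpha)Q(z+\alpha')\log\frac{z+\alpha'}{z-\alpha}.$$
Exchanging $\alpha$ and $\alpha'$ shows that $\Psi$ is odd. Its expansion at infinity is thus an odd polynomial plus $O(1/z)$. Since $\Psi(N+k/2)-N$ converges, that polynomial is $z$. Hence $\sum_i(e_i-1)=k/2$, and $\langle u,Tu\rangle=m+\sum_i\varepsilon_i=n+o(1)$.

(b) We have $\prod u_i=n^{-km}(\prod q_i)^2\prod W(t_i)$ and
$$\prod_{i\le m}q_i=\prod_{r=0}^{k-1}\frac{(m+r)!}{r!}\sim\frac{n!^k\,n^{-k(k+1)/2}}{\prod_{r=0}^{k-1}r!}.$$
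The intervals $I_i$ of length $1/n$ centered at $t_i$ tile $[k/2n,1-k/2n]$. By (8), $(\log W)''=O(\bar x^{-2}/\ell(\bar x))$. The midpoint rule, (12) and (8) yield
$$\sum_i\log W(t_i)=n\int_{k/2n}^{1-k/2n}\log W+o(1)=n\int_0^1\log W-\frac k2\log(2a\log n)+o(1).$$
It remains to use Stirling's formula and $\int\log U=\int\log W-2k$.

(c) For $2k<j\le(n+1)/2$, the $j$-th entry of the difference is $(-1)^k(\delta^kF-F_0^{(k)})(j-\frac12)$. By Taylor's formula, it is controlled by $F^{(k+2)}$ and $(F-F_0)^{(k)}$. The terms in which $W$ is not differentiated carry the factors $p^{(k+2)}$ and $R^{(k)}$, both $O(n^{-2})$. So the entry is
$$O\big(j^{-2}\ell(j/n)^{-1/2}+n^{-2}\ell(j/n)^{1/2}\big)=O\big(j^{-2}\ell(j/n)^{-1/2}\big).$$
For $j\le2k$, (8) and (13) show that the entries of both vectors are $(-1)^kk!\,L+O(1/L)$. Now sum the squares as in (12). □

**Lemma 5.2.** *For fixed $0<\lambda<3$, one has $Z(\lambda)\sim D_k(\lambda)^{-1/2}(\log n)^{-\lambda\omega/2}$.*

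**Proof.** By (4) and (11),
$$0\le A_{ij}\le \frac C{\max(d_i,d_j)\sqrt{\ell_i\ell_j}}.\tag{14}$$
Let $\mathcal A_n$ be the kernel equal to $nA_{ij}$ on $I_i\times I_j$ and to zero elsewhere. It has the same nonzero eigenvalues as $A$. By (4) and (11) it converges pointwise to $\mathcal A$, and by (14) it obeys a bound of the form (9). Hence $\mathcal A_n\to\mathcal A$ in Hilbert–Schmidt norm. The regularized determinant $\prod_j(1+\lambda\mu_j)e^{-\lambda\mu_j}$ is continuous in this norm [15, Theorem 9.2]. Therefore
$$\det(I+\lambda A)\,e^{-\lambda\operatorname{tr}A}\to D_k(\lambda)e^{-\lambda\tau}.$$

In the left half, $\kappa(t_i,t_i)/n\asymp1/i$. So (4), (11) and reflection give $nA_{ii}=\mathcal A(t_i,t_i)(1+O(1/d_i))$. By (8) and (10), the derivative of $x\mapsto\mathcal A(x,x)$ is $O(\bar x^{-2}/\ell(\bar x))$. Thus
$$\operatorname{tr}A=\int_{k/2n}^{1-k/2n}\mathcal A(x,x)\,dx+O\Big(\sum_id_i^{-2}\ell_i^{-1}\Big)=\omega\log\log n+\tau+o(1).$$
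We conclude that $\det(I+\lambda A)\sim D_k(\lambda)(\log n)^{\lambda\omega}$.

Finally, (12), (14) and Lemma 5.1(a) give
$$\sigma=O\big((\log n)^{-3/2}\big),\qquad\langle\varepsilon,A\varepsilon\rangle\le\Big(\sum_i|\varepsilon_i|A_{ii}^{1/2}\Big)^2=O(1/\log n).$$
Since $\lambda\omega<3$, the right-hand side of (6) tends to zero. □

## 6 Volumetric modulus and typical shape

**Theorem 6.1.** *For each fixed $k\ge1$, as $n\to\infty$,*
$$\varrho(V_{n,k})\sim c_k\,b_k^{\,n}\,n^{-kn-k^2/2}(\log n)^{k(k-1)/(2k-1)},$$
*where*
$$b_k=\frac{e^{\min J}}{\sqrt{2\pi}},\qquad c_k=\frac{2\,(a/\pi)^{k/2}}{\sqrt{D_k(1)}}\prod_{r=0}^{k-1}\sqrt{r!^3\,(k+r)!}\,.$$

**Proof.** Take $\lambda=1$ in (5) and insert Lemmas 2.2, 5.1 and 5.2. By (7), $\min J=\frac12-\int\log U$. The exponent of $\log n$ is $k/2-\omega/2=k(k-1)/(2k-1)$. □

**Corollary 6.2.** *Let $k\ge2$. Then $\varrho(V_{n,k})$ is not asymptotically equivalent to any finite product $c\,b^n n^{s}\prod_j\Gamma(\alpha_jn+\beta_j)^{\gamma_j}$ with real parameters and $b,c,\alpha_j>0$.*

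**Proof.** By Stirling's formula, the logarithm of such a product is a linear combination of $n\log n$, $n$, $\log n$ and $1$, up to $o(1)$. It has no term in $\log\log n$. □

A typical point of the cone has norm about $\sqrt n$. The next result locates it to within a distance of order $\sqrt{\log\log n}$.

**Theorem 6.3.** *Fix $k\ge1$ and condition $X$ on the event $X\in V_{n,k}$. Then*
$$\sum_{j=1}^n\Big(X_j-f\Big(\frac{j-1/2}n\Big)\Big)^2-\frac k{2k-1}\log\log n$$
*converges in distribution as $n\to\infty$. The limit $Y$ satisfies $Ee^{-(\lambda-1)Y/2}=\lambda^{-k/2}\sqrt{D_k(1)/D_k(\lambda)}$ for $0<\lambda<3$.*

**Proof.** Put $Y_n=\|X-(\Delta^k)^\top u\|^2-\omega\log\log n$. By (5), the conditional expectation of $e^{-(\lambda-1)Y_n/2}$ is
$$\lambda^{-k/2}(\log n)^{(\lambda-1)\omega/2}Z(\lambda)/Z(1).$$
By Lemma 5.2 this tends to the stated expression. The moment generating functions thus converge near zero, so $Y_n$ converges in distribution. By Lemma 5.1(c), replacing $(\Delta^k)^\top u$ by $f^n$ changes $Y_n$ by $O_P(\sqrt{\log\log n/\log n})$. □

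**Example 6.4.** Let $k=1$, and let $\Phi$ be the standard normal distribution function. Then $U=\Phi'\circ\Phi^{-1}$, $f=\Phi^{-1}$ and $b_1=e$, in agreement with the value $2/n!$. In this case Theorem 6.3 is a limit theorem for Gaussian order statistics of the kind found by de Wet and Venter [7]. For $k=2$, the role of the quantile function is taken by $U''$, where $UU''''=1$ and $U=U'=0$ at both endpoints.

## 7 Estimating the constant $b_k$

By Theorem 6.1 and (7),
$$b_k=\sqrt{\frac e{2\pi}}\;e^{2k}\exp\Big(-\int_0^1\log W\Big).\tag{15}$$

**Proposition 7.1.** *One has $30<b_2<30.7$.*

**Proof.** Let $\chi(x)=(2x-1)\log\frac x{1-x}-1$. Then $\chi''=[x(1-x)]^{-2}$ and $\|\chi\|_2^2=(\pi^2+3)/9$. Jensen's inequality and two integrations by parts, justified by (8), give
$$\exp\int\log W\le\int U\chi''=\int U''\chi\le\|\chi\|_2.$$
By (15), $b_2>30.03$.

For the upper bound, take $\varphi=[x(1-x)]^{9/5}$. Then $\int\log\varphi=-18/5$ and
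$$\|\varphi''\|_2^2=\frac{1296}{1925}\,\frac{\Gamma(3/5)^2}{\Gamma(6/5)}<1.6262.$$
The inequality $\min J\le J(\varphi/\|\varphi''\|_2)$ gives $b_2<30.7$. □

For large $k$, (3) says that the equation for $W$ has a kernel close to a multiple of $1/(x+y-2xy)$. This kernel also appears in the large-order analysis of [5]. The resulting nonlinear equation can be solved by factorization, as for Chandrasekhar's $H$-functions [6].

**Theorem 7.2.** *Let $\Lambda(\theta)=2\cos\theta\,\log\cot(\theta/2)+\pi\sin\theta-2$ for $0<\theta<\pi$, and let*
$$\beta=\sqrt{\frac e{2\pi}}\exp\Big(-\frac1{2\pi}\int_0^{\pi/2}\Lambda\log\Lambda\,d\theta\Big).$$
*Then, for every $k\ge1$,*
$$\beta\sqrt{k-\tfrac12}\le\frac{b_k}{(k-1)!\,e^{2k}}\le\beta\sqrt k.$$

**Proof.** Let $P_s$ be the Poisson kernel of the unit disc at $s\in(-1,1)$. Direct integration gives $\Lambda=\int_{-1}^1P_s\,ds$, and we use this formula to extend $\Lambda$ to the circle. The extension is even, symmetric about $\pi/2$, and at least $1/3$. Its only singularities are logarithmic.

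Let $\Theta$ be the outer function with $|\Theta|^2=\Lambda$ on the circle and $\Theta(0)>0$. It lies in the Hardy space $H^2$, it is positive on $(-1,1)$, and $1/\Theta$ is bounded. For bounded holomorphic $\varphi$, one has $\frac1{2\pi}\int_0^{2\pi}\varphi\Lambda\,d\theta=\int_{-1}^1\varphi(s)\,ds$. Take $\varphi(\zeta)=1/((1-z\zeta)\Theta(\zeta))$ with $z\in(-1,1)$. By Cauchy's formula,
$$\int_{-1}^1\frac{ds}{(1-zs)\Theta(s)}=\frac1{2\pi}\int_0^{2\pi}\frac{\overline{\Theta(e^{\mathrm i\theta})}}{1-ze^{\mathrm i\theta}}\,d\theta=\Theta(z).$$
Thus $W_*(x)=\Theta(2x-1)$ satisfies
$$W_*(x)=\int_0^1\frac{dy}{(x+y-2xy)\,W_*(y)},\qquad\int_0^1\log W_*=\frac1{2\pi}\int_0^{\pi/2}\Lambda\log\Lambda\,d\theta.$$
The second identity comes from the Poisson representation of $\log\Theta$.

We finish with a comparison argument. Let $0<N_1\le N_2$ be symmetric kernels. Suppose that $W_j(x)=\int_0^1N_j(x,y)\,dy/W_j(y)$ for $j=1,2$, with $\log W_j$ integrable. Then $N_1(x,y)/(W_1(x)W_1(y))$ is a probability density with uniform marginals. Jensen's inequality for this density gives
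$$1=\iint\frac{N_2(x,y)}{W_2(x)W_2(y)}\ge\iint\frac{N_1(x,y)}{W_2(x)W_2(y)}\ge\exp\Big(2\int\log\frac{W_1}{W_2}\Big).$$
Hence $\int\log W_1\le\int\log W_2$.

By (7), $W$ solves this equation for the kernel $g(x,y)/[x(1-x)y(1-y)]^k$. The function $\sqrt c\,W_*$ solves it for $c/(x+y-2xy)$. The theorem now follows from (3) and (15). □

## 8 By way of conclusion

Table 1 lists the first cases of Theorem 6.1.

| $k$ | Shape constraint | Power of $n$ | Power of $\log n$ |
|---|---|---|---|
| 1 | monotonic | $-n-1/2$ | $0$ |
| 2 | convex | $-2n-2$ | $2/3$ |
| 3 | 3-convex | $-3n-9/2$ | $6/5$ |
| 4 | 4-convex | $-4n-8$ | $12/7$ |

Table 1 – Exponents in the asymptotic formula for $\varrho(V_{n,k})$.

Two endpoint effects produce the last column. The product of the tilting parameters contributes $(\log n)^{k/2}$, and the fluctuations contribute $(\log n)^{-k/(4k-2)}$. They cancel only when $k=1$.

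We have no closed form for $b_k$ or $c_k$ when $k\ge2$, and we have not treated orders $k$ that grow with $n$. The error bounds in the proof decay only logarithmically, so in small dimensions the numerical methods of [10] remain the appropriate tool.
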